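# SHIELD-BASED BAYESIAN NETWORK STRUCTURE LEARNING FROM AN OPTIMAL NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exactness guarantees for partition-based Bayesian network structure learning assume faithfulness and error-free conditional-independence tests, so they do not say how much data is needed. We give a recursive shield-based algorithm that recovers the Markov equivalence class whenever true d-separations are accepted and a specified family of short-range dependences is detected. All other tests may be answered arbitrarily. We then determine its sample complexity on smoothed networks. Here the graph is any DAG with $n$ nodes and bounded in-degree, each variable takes $q$ values, and the probability tables are bounded away from zero and randomly perturbed. The algorithm runs in polynomial time and needs $O(n^{2/(q-1)^2}\log n)$ samples, with no assumed lower bound on signal strength. We prove a matching lower bound for every estimator. The optimal sample size is therefore $\Theta(n^2\log n)$ for binary variables and $\Theta(\sqrt n\log n)$ for ternary variables. The exponent does not depend on the in-degree, and neither out-degree nor treewidth is restricted.

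## 1 INTRODUCTION

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG), and structure learning asks for the equivalence class of that DAG from samples. Constraint-based methods such as PC (Spirtes et al., 2000) answer this question through conditional independence (CI) tests. Partition-based methods organize the tests around d-separating sets (Xie et al., 2006; Xie & Geng, 2008; Li et al., 2026). In this line, Anonymous (2027, Theorem 3.2) shows that recursive Shield-Induced Partitioning (SIP) returns the correct class when the distribution is faithful and every CI test is answered correctly. Bounds on the number of tests (Mokhtarian et al., 2021; Franquesa Monés et al., 2026) are also stated for exact answers.

Exact answers are not available from data, and faithfulness alone gives no uniform sample bound (Robins et al., 2003). The usual remedy is to assume that the relevant dependences exceed a threshold. This yields guarantees for Gaussian PC (Kalisch & Bühlmann, 2007), for score maximization on discrete networks (Brenner & Sontag, 2013), and minimax rates for poly-forests (Gao et al., 2025). It leaves open how much data a typical network requires. Almost every choice of discrete tables is faithful (Meek, 1995), but that result gives no rate. In the Gaussian case, the thresholded assumption fails on a large part of the parameter space (Uhler et al., 2013). In the other direction, the lower bounds of Ghoshal & Honorio (2017) for sparse networks grow only logarithmically with $n$.

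We study this question by smoothed analysis (Spielman & Teng, 2004; Kalai et al., 2009), in the bounded-density form of Beier & Vöcking (2006). Our algorithm uses two known ideas. It removes possible sinks one at a time, following Dor & Tarsi (1992) and the MARVEL algorithm of Mokhtarian et al. (2021). It checks a candidate blanket against small sets of other variables, as Bresler et al. (2013) do for Markov random fields. The new part is the analysis: the probability that some required dependence is too weak is of the same order as for $O(n)$ single edges, even when blankets are arbitrarily large.

We strengthen the SIP guarantee in two steps. Theorem 3.1 reaches the same conclusion under a strictly weaker hypothesis than faithfulness with exact tests. Theorem 4.1 shows that, on a smoothed network, this hypothesis holds with probability $1-\delta$ after

$$O\big((n/\delta)^{2/(q-1)^2}\log(n/\delta)\big)$$

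samples. Theorem 4.2 shows that this is optimal up to a constant factor for $n^{-O(1)}\le\delta\le1/16$. To our knowledge, it is the first sharp sample bound for general discrete DAGs of bounded in-degree that assumes no minimum signal strength.

## 2 BACKGROUND

Let $\mathcal G$ be a DAG on a set $V$ of $n$ nodes, with a variable $X_v$ at each node. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors. The *family* of $c$ is $\mathrm{fa}(c)=\mathrm{pa}(c)+c$. The *moral graph* joins two nodes when they lie in a common family, and the *blanket* $B(v)$ is the neighborhood of $v$ in that graph. A subscript $W$ refers to the induced subgraph $\mathcal G[W]$. "Earlier" and "later" refer to a topological order of $\mathcal G$, which is used only in proofs.

We use two standard facts.

- **(D1)** A set $C$ d-separates $S$ from $T$ if and only if it separates them in the moral graph of $\mathcal G[\mathrm{An}(S\cup T\cup C)]$ (Lauritzen et al., 1990).
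- **(D2)** Two DAGs are *equivalent*, meaning that they have the same d-separations, if and only if they have the same skeleton and unshielded colliders (Verma & Pearl, 1990).

By (D1), any superset of $B(v)$ not containing $v$ d-separates $v$ from the remaining nodes. Also, any set of earlier nodes containing $\mathrm{pa}(v)$ d-separates $v$ from the remaining earlier nodes. An equivalence class is represented by its completed partially directed acyclic graph (CPDAG). When $P$ is Markov and faithful to $\mathcal G$, this is the P-map class of $P$.

A *statement* $(v,T\mid C)$, with $\{v\},T,C$ disjoint and $T\neq\emptyset$, asserts that $X_v$ and $X_T$ are independent given $X_C$. A test *accepts* or *rejects* it.

**Definition 2.1 (Smoothed network).** *Fix integers $d\ge1$, $q\ge2$ and reals $0<\eta\le1/(2q)$, $\rho\ge1$. Let $\Delta$ be the set of probability vectors on $\{0,\dots,q-1\}$ whose entries are all at least $\eta$. A* smoothed network *on a DAG $\mathcal G$ of in-degree at most $d$ is a random distribution*

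$$P(x)=\prod_{c\in V}\theta_c(x_c\mid x_{\mathrm{pa}(c)}).$$

*Its rows $\theta_c(\cdot\mid a)\in\Delta$ are independent, and each has density at most $\rho$ with respect to the uniform probability measure on $\Delta$.*

The laws of the rows may differ, may depend on $\mathcal G$, and are unknown to the learner. For example, take any tables with entries at least $\eta+\sigma$ and add to each row independent uniform zero-sum noise of sup-norm at most $\sigma$. This gives $\rho=O(\sigma^{-(q-1)})$. The tables are drawn once, and the learner receives $N$ independent samples from $P$.

Throughout, $r=(q-1)^2$. Generating the variables in topological order shows that

$$P(x_S)\ge\eta^{|S|}\quad\text{for every }S\text{ and }x_S. \tag{1}$$

**Definition 2.2 (Strength).** *For positive $P$, the* strength *of a statement is its largest absolute log odds ratio,*

$$s(v,T\mid C)=\max\left|\log\frac{P(x_v,x_T,x_C)\,P(x'_v,x'_T,x_C)}{P(x'_v,x_T,x_C)\,P(x_v,x'_T,x_C)}\right|.$$

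The strength is zero exactly when the independence holds. Restricting the maximum to pairs $x_T,x_T'$ that differ only at $u\in T$ gives

$$s(v,T\mid C)\ge s\big(v,u\mid (C\cup T)-u\big). \tag{2}$$

## 3 NODE PARTITIONING

Consider a smoothed network on the path $1\to2\to\dots\to n$. Each step forgets its input with probability at least $q\eta$. Hence the conditional laws of $X_n$ given the different values of $X_1$ are within total variation distance $(1-q\eta)^{n-1}$ of each other. The endpoints are d-connected, but testing that pair reliably takes exponentially many samples. A finite-sample guarantee should therefore rest only on short-range dependences.

**Definition 3.1 (Linked statement).** *A statement $(v,T\mid C)$ is* linked *through $c$ if $c\in(T\cup C)+v$ and $\mathrm{fa}(c)$ contains both $v$ and a node of $T$.*

By (D1), a linked statement is never a d-separation.

### 3.1 A SHIELD FOR ONE NODE

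We split the current domain $W$ into one node $v$, its shield $B_W(v)$, and the rest. In the terminology of Anonymous (2027), this is a SIP with a singleton main block and an empty residual component. We choose $v$ so that the learning problem on $W-v$ is again described by a DAG.

**Definition 3.2 (Removable node).** *A node $v$ of a DAG is* removable *if every node of $B(v)$ is adjacent to $v$, and any two non-adjacent neighbors of $v$ are both parents of $v$.*

For a set $B$ not containing $v$, the *inner statements* of $(v,B)$ are the statements $(z,w\mid Z)$ with

$$v\in\{z,w\}\cup Z\subseteq B+v.$$

The following lemma is a variant of the removability test of Mokhtarian et al. (2021).

**Lemma 3.1.** *Let $v$ be a node of a DAG $\mathcal H$, and let $B=B(v)$.*

1. *If $v$ is removable, every inner statement of $(v,B)$ is linked. Moreover, $\mathcal H$ is equivalent to the DAG obtained from $\mathcal H-v$ by adding $v$ as a sink with parent set $B$. In particular, $\mathcal H$ and $\mathcal H-v$ have the same d-separations among nodes other than $v$.*
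2. *If $v$ is not removable, some inner statement of $(v,B)$ is a d-separation.*

*Proof.* Suppose that $v$ is removable. In an inner statement $(z,w\mid Z)$, either $z,w$ are adjacent or they are both parents of $v\in Z$. So the statement is linked.

Now direct all edges at $v$ into $v$. The result is acyclic and has the same skeleton. Neither graph has an unshielded collider with endpoint $v$. In both graphs, every non-adjacent pair of neighbors of $v$ forms a collider at $v$. Other triples are unchanged, so (D2) gives equivalence. By (D1), deleting a sink preserves the d-separations among the other nodes.

Suppose next that $v$ is not removable. If some $u\in B$ is not adjacent to $v$, consider the moral graph of $\mathcal H[\mathrm{An}(\{u,v\})]$. It has no edge $uv$, because a common child cannot be an ancestor of either node. The neighbors of $v$ in this graph form a set $Z\subseteq B-u$, and $(v,u\mid Z)$ is a d-separation.

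Otherwise $v$ has non-adjacent neighbors $z,w$ that are not both parents. Let $w$ be the later one. Then $w$ is a child of $v$, so $v\in\mathrm{pa}(w)\subseteq B+v$. Thus $(z,w\mid\mathrm{pa}(w))$ is an inner statement and a d-separation. □

### 3.2 SHIELD DISCOVERY

Fix an upper bound $d\ge1$ on the in-degree of $\mathcal G$, and number the nodes arbitrarily.

**Algorithm 1** Shield Discovery

**Require:** Domain $W$, node $v\in W$
**Ensure:** A shield for $v$, or NONE

1. For each $C\subseteq W-v$ with $|C|\le d$, in order of increasing size:
   - If $(v,T\mid C)$ is accepted for every $T\subseteq W\setminus(C+v)$ with $1\le|T|\le2d$, return $C$.
2. Return NONE.

To each candidate $C$ that does not contain $B_W(v)$, we assign one *witness* $(v,T\mid C)$. Witnesses are used only in the analysis.

- **Small blanket.** If $|B_W(v)|\le2d$, take $T=B_W(v)\setminus C$.
- **Large blanket.** If $|B_W(v)|>2d$, start with $T=\emptyset$ and go through the families $\mathrm{fa}_W(c)$ containing $v$, in numerical order of $c$. Add to $T$ all members of the current family that lie outside $C+v$. Stop once $|T|\ge d+1$.

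The second procedure stops because $|B_W(v)\setminus C|\ge d+1$. Let $K$ be the set of nodes $c$ whose family contributed a new node. Each family contributes at most $d$ nodes, so

$$d+1\le|T|\le2d,\qquad |K|\le d+1,\qquad T\subseteq\bigcup_{c\in K}\mathrm{fa}_W(c)\subseteq(T\cup C)+v. \tag{3}$$

In both cases the witness is linked.

**Proposition 3.1 (Validity of Shield Discovery).** *Suppose that the test accepts the d-separations of $\mathcal G[W]$ and rejects all witnesses for $(W,v)$. Then Algorithm 1 returns $B_W(v)$ if $|B_W(v)|\le d$, and NONE otherwise.*

*Proof.* A candidate containing $B_W(v)$ passes, since all its statements are d-separations. Every other candidate fails on its witness. □

### 3.3 THE RECURSIVE ALGORITHM

**Algorithm 2** Recursive Shield Removal

**Require:** Node set $V$, in-degree bound $d$, a CI test
**Ensure:** A CPDAG, or failure

1. Set $W\leftarrow V$, and let $\widehat{\mathcal G}$ have no edges.
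2. While $W\ne\emptyset$:
   - Find the lowest-numbered $v\in W$ for which Algorithm 1 returns a set $C$ and every inner statement of $(v,C)$ is rejected. If there is none, report failure.
   - Give $v$ the parent set $C$ in $\widehat{\mathcal G}$, and set $W\leftarrow W-v$.
3. Return the CPDAG of $\widehat{\mathcal G}$.

Each test involves at most $3d+1$ variables. For fixed $d$, all $O(n^{3d+1})$ possible tests can be evaluated in advance, in one parallel round.

To say which answers matter, define a reference sequence that depends only on $\mathcal G$, $d$ and the numbering. Let $W_0=V$. Let $v_t$ be the lowest-numbered removable node of $\mathcal G[W_t]$ whose blanket has at most $d$ nodes, and put $W_{t+1}=W_t-v_t$. Such a node exists because every sink qualifies. By Lemma 3.1 and induction,

$$\mathcal G\text{ and }\mathcal G[W_t]\text{ have the same d-separations among subsets of }W_t. \tag{4}$$

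**Definition 3.3 (Critical statement).** *A statement is* critical *if, for some $t$, it is a witness for $(W_t,v)$ with $v\in W_t$, or an inner statement of $(v_t,B_{W_t}(v_t))$.*

**Theorem 3.1 (Recovery from Critical Statements).** *Let $\mathcal G$ be any DAG of in-degree at most $d$. Suppose that every tested d-separation of $\mathcal G$ is accepted and every critical statement is rejected. Then Algorithm 2 returns the CPDAG of $\mathcal G$, whatever the other answers are.*

*Proof.* Suppose that the current domain is $W_t$. By (4) and Proposition 3.1, Algorithm 1 returns the true blanket of every node whose blanket has size at most $d$, and NONE for all other nodes. Among the former, each non-removable node has an accepted inner statement by Lemma 3.1, so it is skipped. All inner statements of $v_t$ are rejected. The algorithm therefore removes $v_t$ and gives it the parent set $B_{W_t}(v_t)$.

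We now show by backward induction that $\widehat{\mathcal G}[W_t]$ is equivalent to $\mathcal G[W_t]$. This is trivial for $W_n=\emptyset$. By (D2), adding the same sink with the same parents to two equivalent DAGs gives equivalent DAGs. Lemma 3.1 then gives the step from $t+1$ to $t$. □

Every critical statement is linked in $\mathcal G$. Hence faithfulness with exact tests implies the hypothesis of Theorem 3.1. Since $d=n$ is always a valid bound, this recovers the guarantee of Anonymous (2027, Theorem 3.2) for all DAGs.

The hypothesis is strictly weaker even when tests are exact. Take the chain $X\to Y\to Z$ with $Y=(Y_1,Y_2)$, where $X,Y_2$ are independent fair bits, $Y_1$ is a noisy copy of $X$, and $Z$ is a noisy copy of $Y_2$. Every linked statement is false, so Algorithm 2 returns the class of the chain. Recursive SIP can use the unfaithful independence $X\perp Z$ as its seed and return $X\to Y\leftarrow Z$.

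## 4 SAMPLE COMPLEXITY RESULTS

From now on $d$ and $q$ are fixed. The letter $L$ denotes a quantity between $1$ and $(\rho/\eta)^{c}$, where $c$ depends only on $d$ and $q$. Its value may change between occurrences. The results of this section are proved in the appendices.

A single linked pair has strength at most $\lambda$ with probability at most $L\lambda^r$ (Lemma A.1). A direct union bound over all edges and all conditioning sets of size at most $d$, as for the skeleton phase of PC, would give a sample bound of order $n^{2(d+1)/r}\log n$. The critical statements avoid this loss.

**Proposition 4.1 (Strength of Critical Statements).** *For every smoothed network and every $0<\lambda\le1$,*

$$\Pr\big(\text{some critical statement has strength at most }\lambda\big)\le L\,n\,\lambda^{r}.$$

We use the following test. Given $0<\delta\le1/2$, put

$$k=3d+1,\qquad \varepsilon=\sqrt{\frac{\log\big(4(2qn)^k/\delta\big)}{2N}},\qquad \tau=\frac{8\varepsilon}{\eta^k}.$$

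Accept a statement if its empirical table has no empty cell and its empirical strength is at most $\tau$. The test does not use $\rho$.

**Theorem 4.1 (Finite-Sample Recovery).** *There is an $L$ such that, for every smoothed network on any DAG $\mathcal G$ of in-degree at most $d$, if*

$$N\ge L\,(n/\delta)^{2/(q-1)^2}\log(n/\delta),$$

*then Algorithm 2 with this test returns the CPDAG of $\mathcal G$ with probability at least $1-\delta$ over the tables and the samples. Its running time is $O((N+n)\,n^{3d+1})$.*

**Theorem 4.2 (Optimality).** *For every $q\ge2$ and $0<\eta\le1/(2q)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\delta\le1/16$. If*

$$N\le c\,(n/\delta)^{2/(q-1)^2}\log n,$$

*then every estimator fails with probability greater than $\delta$ to recover the CPDAG of some DAG of in-degree one whose rows are uniform on $\Delta$.*

Uniform rows are allowed for every $\rho\ge1$. So for all fixed $d,q,\eta,\rho$, and for $n^{-O(1)}\le\delta\le1/16$, the minimax sample complexity is

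$$\Theta\big((n/\delta)^{2/(q-1)^2}\log n\big).$$

## 5 DISCUSSION

Recursive shield decomposition can be made exact without full faithfulness and without an independence oracle. The lower bound uses only disjoint edges and isolated nodes. Thus, up to a constant factor, no smoothed DAG of bounded in-degree needs more data than these simplest graphs. The rate is set by the weakest edge. An edge is weak only when $(q-1)^2$ log odds ratios are small at once, which is why larger alphabets lower the exponent.

The results have limits. The constant $L$ is polynomial in $\rho$ and $1/\eta$, but the degree of that polynomial grows quickly with $d$ and $q$. Algorithm 2 uses more tests than algorithms designed to minimize calls to an exact oracle, and we make no claim about its practical speed. We leave open whether the optimal sample size can be attained in time $f(d,q)\,n^{O(1)}$. Tables with zero entries, continuous variables and latent confounders are also outside Theorem 4.1.

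## REPRODUCIBILITY STATEMENT

This work is theoretical and reports no experiments. The results of Section 3 are proved in the main text, and those of Section 4 in Appendices A and B.

## A THE STRENGTH OF LINKED STATEMENTS

Fix $0<\lambda\le1$. For a statement $(u,w\mid Z)$, write $p_{ij}=P(X_u=i,X_w=j,X_Z=0)$. Let $E(u,w\mid Z)$ be the event that

$$\left|\log\frac{p_{ij}\,p_{00}}{p_{i0}\,p_{0j}}\right|\le\lambda\quad\text{for all }i,j.$$

This event contains $\{s(u,w\mid Z)\le\lambda\}$. If the statement is linked through $c$, its *pivot rows* are the rows of $\theta_c$ in which the parents belonging to $\{u,w\}$ have nonzero values and all other parents have value $0$.

**Lemma A.1 (One linked pair).** *Consider a network of in-degree at most $d$ with all rows in $\Delta$. Let $(u,w\mid Z)$ be linked through $c$, with $|Z|\le3d-1$. Fix the non-pivot rows arbitrarily, and let the pivot rows be independent with densities at most $\rho$. Then $\Pr(E(u,w\mid Z))\le L\lambda^r$.*

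*Proof.* Put $S=Z\cup\{u,w\}$ and $\gamma=\eta^{4d}$. Since $c\in S$,

$$P(x_S)=\sum_a\alpha_a(x_S)\,\theta_c(x_c\mid a).$$

Here $\alpha_a(x_S)$ is the probability that $X_{S-c}=x_{S-c}$ and $X_{\mathrm{pa}(c)}=a$ in the network where $X_c$ is set to the constant $x_c$. It does not involve $\theta_c$. It is zero if $a$ conflicts with $x_S$. Otherwise the event fixes at most $4d$ variables, so $\alpha_a(x_S)\ge\gamma$ as in (1).

On $E(u,w\mid Z)$ we have

$$|p_{ij}-p_{i0}p_{0j}/p_{00}|\le e^\lambda-1\le2\lambda. \tag{5}$$

*Case $c\in Z$.* The numbers $p_{00},p_{i0},p_{0j}$ involve no pivot row. For $i,j\ge1$, the number $p_{ij}$ involves exactly one, namely the row with $X_u=i$ and $X_w=j$. It is affine in the entry of that row at $0$, with slope at least $\gamma$. By (5), this entry lies in a fixed interval of length $4\lambda/\gamma$, which has probability at most $L\lambda$. The $(q-1)^2$ pivot rows are independent, so the bound follows.

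*Case $c=w$.* The numbers $p_{0j}$ involve no pivot row. Fix $i\ge1$, and let $y\in\Delta$ be the pivot row with $X_u=i$. Then $p_{ij}=\alpha_jy_j+\beta_j$, where $\alpha_j\ge\gamma$ and neither $\alpha_j$ nor $\beta_j$ involves a pivot row. By (5), there is a real $t$ such that

$$|\alpha_jy_j+\beta_j-t\,p_{0j}|\le2\lambda\quad\text{for all }j.$$

Suppose that $y$ and $y'$ both satisfy this condition, with $t\ge t'$. Then $y_j-y'_j\ge-4\lambda/\gamma$ for every $j$. These differences sum to zero, so $\|y-y'\|_\infty\le4q\lambda/\gamma$. Thus $y$ lies in a fixed set of this diameter in the $(q-1)$-dimensional set $\Delta$, which has probability at most $L\lambda^{q-1}$. The $q-1$ pivot rows are independent, so the bound follows. The case $c=u$ is symmetric. □

A removed node need not be a sink of $\mathcal G$. The tables of the remaining network may therefore be dependent. The next lemma limits this dependence, using the component factorization of Tian & Pearl (2002).

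Fix $W=W_t$. By (4), the marginal $P_W$ factorizes over $\mathcal G[W]$, with tables

$$\theta^W_c(x_c\mid a)=P(x_c\mid X_{\mathrm{pa}_W(c)}=a).$$

**Lemma A.2 (Tables after removal).** *All rows of the tables $\theta^W_c$ lie in $\Delta$. The set $W$ has a nonrandom partition into groups of at most $d+1$ nodes such that the tables of different groups are independent. The rows of each group have joint density at most $L$ with respect to independent uniform rows.*

*Proof.* Let $h$ range over the values of the parents of $c$ outside $W$. Then

$$\theta^W_c(\cdot\mid a)=\sum_hP(h\mid a)\,\theta_c(\cdot\mid a,h)\in\Delta.$$

The weights depend only on the tables of nodes earlier than $c$, and they are at least $\eta^d$ by (1). Condition on those tables and on the rows of $\theta_c$ with $h\ne0$. The rows of $\theta^W_c$ are then independent. Each is a translate of an original row scaled by at least $\eta^d$, so it has density at most $\rho\,\eta^{-d(q-1)}$. The conditioning determines $\theta^W_{c'}$ for every earlier $c'$. Multiplying conditional densities shows that the tables of any $d+1$ or fewer nodes have joint density at most $L$.

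Put $R=\mathrm{An}(W)\setminus W$. In $\mathcal G[\mathrm{An}(W)]$, keep only the edges whose tail lies in $R$. Let $J$ range over the connected components of the resulting graph. The groups are the sets $J\cap W$.

*Independence.* Within $\mathrm{An}(W)$, a variable of $R$ occurs only in tables of its own component. Hence, for every initial segment $I$ of the topological order on $\mathrm{An}(W)$,

$$P(x_{I\cap W})=\prod_J\ \sum_{x_{I\cap J\cap R}}\ \prod_{b\in I\cap J}\theta_b(x_b\mid x_{\mathrm{pa}(b)}).$$

By (4), $\theta^W_c$ is the conditional law of $X_c$ given all earlier variables of $W$. It is therefore the ratio of this expression for the segment ending at $c$ to that for the segment ending just before $c$. All factors cancel except the one for the component of $c$. Different groups thus depend on disjoint sets of original tables.

*Size.* Every node of $J\cap R$ has a directed path to $W$, and the first node of $W$ on that path belongs to $J$. So $J\subseteq\mathrm{An}(J\cap W)$. Let $c$ be the latest node of $J\cap W$, and let $c'$ be another node of $J\cap W$. Join them by a path of retained edges.

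Every interior node of this path that lies in $W$ is a collider, so its two neighbors on the path lie in a common family. Skipping these nodes gives a path from $c'$ to $c$, with interior in $R$, in the moral graph of $\mathcal G[\mathrm{An}(J\cap W)]$. By (D1), $c'$ and $c$ are not d-separated by the other nodes of $W$ earlier than $c$. By (4), $c'$ is a parent of $c$. Hence $|J\cap W|\le d+1$. □

**Lemma A.3 (Large blankets).** *Let $W=W_t$ and $|B_W(v)|>2d$. Every witness $(v,T\mid C)$ for $(W,v)$ satisfies*

$$\Pr\big(s(v,T\mid C)\le\lambda\big)\le L\,\lambda^{r(d+1)}.$$

*Proof.* The event depends only on the tables $\theta^W$. Let $K$ be as in (3). At most $d+1$ groups meet $K$. By Lemma A.2, we may replace all rows in those groups by independent uniform rows, at the cost of a factor $L$ in the probability bound. Fix all other tables, and work in the resulting network on $\mathcal G[W]$.

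For $u\in T$, choose $c(u)\in K$ with $u\in\mathrm{fa}_W(c(u))$. The statement $(v,u\mid(C\cup T)-u)$ is linked through $c(u)$. Let $E_u=E(v,u\mid(C\cup T)-u)$. By (2), it suffices to bound the probability of $\bigcap_{u\in T}E_u$.

We claim that if $u'\in T$ is later than $u$, then $E_{u'}$ does not depend on the pivot rows for $u$. There are two cases.

- If $c(u)\ne u$, every pivot row for $u$ has a nonzero value at the parent $u$. All cells defining $E_{u'}$ have $X_u=0$, so these rows do not occur in them.
- If $c(u)=u$, then $\mathrm{fa}_W(u)\subseteq(T\cup C)+v$ by (3). Each cell defining $E_{u'}$ fixes this whole family. Its probability is therefore one entry of $\theta^W_u$ times a quantity that does not involve $\theta^W_u$. Since $u'$ is later than $u$, the entry does not depend on the value of $X_{u'}$. It cancels from every odds ratio.

Now let $u$ be the earliest node of $T$, and condition on all rows except its pivot rows. By the claim, all the other events are determined. By Lemma A.1, $E_u$ has conditional probability at most $L\lambda^r$. Hence

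$$\Pr\Big(\bigcap_{u'\in T}E_{u'}\Big)\le L\lambda^r\,\Pr\Big(\bigcap_{u'\in T-u}E_{u'}\Big).$$

Repeating this step gives $(L\lambda^r)^{|T|}$. The lemma follows because $d+1\le|T|\le2d$ and $\lambda\le1$. □

## B SUPPORTING PROOFS

**Proof of Proposition 4.1.** We may assume $n\lambda^r\le1$.

Call the list of families of $\mathcal G[W_t]$ that contain $v$ the *state* of $v$ at time $t$. The state determines the blanket of $v$ and the witness for each candidate $C$. It changes only when a node of $B_{W_t}(v)$ is removed. The blanket relation is symmetric and $|B_{W_t}(v_t)|\le d$, so each removal changes the states of at most $d$ remaining nodes. Thus at most $(d+1)n$ node–state pairs occur in the reference sequence. We treat the three kinds of critical statement separately.

*Inner statements.* There are at most $\binom{d+1}{2}2^{d-1}n$ of these. Each is linked in $\mathcal G$. By Lemma A.1, they contribute at most $Ln\lambda^r$.

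*Small-blanket witnesses.* Let $B=B_{W_t}(v)$ have at most $2d$ nodes, let $C$ be a candidate not containing $B$, and take $u\in B\setminus C$. Then

$$s(v,B\setminus C\mid C)\ \ge\ s\big(v,u\mid(B\cup C)-u\big)\ =\ s(v,u\mid B-u).$$

The inequality is (2). The equality holds because the odds ratios can be computed from $P(x_v\mid x_{B\cup C})$, which equals $P(x_v\mid x_B)$ by (4). The last statement is linked in $\mathcal G$ and does not involve $C$. At most $2d(d+1)n$ such statements occur. By Lemma A.1, they contribute at most $Ln\lambda^r$.

*Large-blanket witnesses.* There are at most $n^d$ candidates for each node–state pair. By Lemma A.3, these witnesses contribute at most

$$L\,n^{d+1}\lambda^{r(d+1)}=L\,(n\lambda^r)^{d+1}\le L\,n\lambda^r.$$

Adding the three contributions proves the proposition. □

**Proof of Theorem 4.1.** Let $L_0$ be the constant in Proposition 4.1, and put $\lambda=(\delta/(2L_0n))^{1/r}$. With probability at least $1-\delta/2$ over the tables, every critical statement has strength greater than $\lambda$. For a suitable $L$, the assumed bound on $N$ gives $2\tau\le\lambda$. In particular, $\varepsilon\le\eta^k/2$.

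Fix the tables. There are at most $(2qn)^k$ cells $\{X_S=x_S\}$ with $|S|\le k$. By Hoeffding's inequality, each empirical frequency differs from its probability by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$. So, with probability at least $1-\delta/2$, all these errors are at most $\varepsilon$.

On this event, (1) shows that no cell is empty and that each log frequency has error at most $2\varepsilon/\eta^k$. Every empirical strength is then within $\tau$ of the true strength. A d-separation has true strength zero and is accepted. A critical statement has true strength greater than $2\tau$ and is rejected. Theorem 3.1 now gives the correct output.

Computing all the test results takes $O(Nn^k)$ time. Each of the $n$ removals inspects $O(n^k)$ stored answers. The final conversion of a DAG to its CPDAG fits within the same bound. □

**Proof of Theorem 4.2.** Let $m=\lfloor n/4\rfloor$. Choose $\mathcal G$ uniformly among the DAGs consisting of $m$ disjoint directed edges and $n-2m$ isolated nodes. Choose all rows independently and uniformly from $\Delta$. It suffices to show that the error probability, averaged over $\mathcal G$, exceeds $\delta$.

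Call a row *central* if all its entries are at least $3/(4q)$. A uniform row is central with probability $c_1=c_1(q,\eta)>0$. For $0<\lambda\le1/(4q)$, call an edge $u\to w$ *weak* if its base row $b=\theta_w(\cdot\mid0)$ is central and the differences

$$D_i=\theta_w(\cdot\mid i)-b,\qquad 1\le i\le q-1,$$

have sup-norm at most $\lambda$. Adding any zero-sum vector of that size to a central row gives a row of $\Delta$. Hence an edge is weak with probability $\pi=c_0\lambda^r$, where $c_0=c_0(q,\eta)>0$. Given that it is weak, $b$ is uniform on the central rows and independent of the $D_i$.

Choose $\lambda$ so that $m\pi=8\delta\le1/2$. For large $n$ this gives $\lambda\le1/(4q)$. The probability that exactly one edge is weak is

$$m\pi(1-\pi)^{m-1}\ge8\delta(1-8\delta)\ge4\delta.$$

Condition on this event, and let $u\to w$ be the weak edge. Reveal the following to the estimator, which can only help it:

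- all other edges and the tables of their endpoints;
- the node $u$, its table, and the differences $D_i$;
- for each remaining node $x$, a row $b_x$, equal to the table of $x$ if $x$ is isolated and to the base row if $x=w$.

Given the first two items, $w$ is uniform on the remaining nodes. The likelihood of the third item is proportional to the indicator that $b_w$ is central. So, given all three, $w$ is uniform on the $M$ remaining nodes with central rows. The number $M-1$ is binomial with parameters $n-2m$ and $c_1$. For large $n$, we therefore have $M\ge c_1n/4$ with probability at least $3/4$.

Fix revealed data for which this holds. Let $P_x$ be the distribution of one sample when $w=x$. Let $Q$ be the distribution obtained by setting every $D_i$ to zero, which does not depend on $x$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_x\,\|\,Q)\le\max_i\sum_j\frac{D_i(j)^2}{b_x(j)}\le2q^2\lambda^2.$$

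The mutual information between $w$ and the $N$ samples is thus at most $2q^2\lambda^2N$. The CPDAG identifies $w$ as the only neighbor of $u$. By Fano's inequality, the estimator fails with conditional probability at least

$$1-\frac{2q^2\lambda^2N+\log2}{\log M}.$$

If $N\le(\log n)/(8q^2\lambda^2)$ and $n$ is large, this is at least $1/2$. The overall error probability is then at least $4\delta\cdot\frac34\cdot\frac12>\delta$. Since $\lambda^{-2}=(c_0m/(8\delta))^{2/r}$, the theorem follows. □
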